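# The Price of Bagging

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging replaces the hard threshold of variable selection by a smooth one. We ask whether a smooth rule obtained in this way can be optimal when the base procedure may be chosen freely. In the Gaussian limit, no nonlinear base rule of polynomial growth has an admissible bagged version. When $s$ out of $p$ coefficients are nonzero and $s/p\to0$, the loss is of first order, and we compute it. Bootstrap bagging of the best sign-preserving rule multiplies the minimax risk by exactly $3/2$. Over all base rules whose own risk is subpolynomial in $p/s$, the factor is $\sqrt3/\log(2+\sqrt3)\approx1.315$. It is approached by adding a vanishingly small ripple to a hard threshold. For subagging with fraction $a$, the factor is $\sinh\omega/\omega$, where $\cosh\omega=1/a$.

We prove the same formula for actual resampling in sparse linear regression with Gaussian design, where $p$ may far exceed the sample size and the base learner may use all coordinates jointly. With polynomially many resamples, no base learner at all makes bagging asymptotically minimax.

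Heading: The price of bagging

## 1 Introduction

Bühlmann and Yu (2000) explain Breiman's (1996) bagging as a smoothing of hard decisions. One of their main examples is estimation after testing in a linear model. Their Proposition 2.2 shows that bagging convolves the hard threshold with a Gaussian density, and they find a substantial reduction in mean squared error when the true coefficient is zero.

Raising the threshold also reduces the error at zero, and any such gain is paid for at nonzero coefficients. So we ask: *is the smoothing that bagging performs a good one, and if not, what does it cost?* To separate the cost of bagging from that of a poor base procedure, we optimize over the base procedure.

**Definition 1.1** *[Bagging with $J$ replicates]. A base learner maps a sample to an estimate of a parameter $\beta$. Given the data, draw $J$ independent resamples. These are either bootstrap samples of size $n$ or subsamples of size $m=[an]$ without replacement, with $0<a<1$. The bagged estimator is the average of the $J$ resulting estimates. For $J=\infty$ it is the resampling expectation.*

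Our benchmark is sparse estimation. If at most $s$ of $p$ orthonormal regressors are active, $s/p\to0$ and the noise variance is one, the minimax risk is asymptotically $2s\log(p/s)/n$ [Donoho et al., 1992]. Unbagged hard thresholding attains it.

**Definition 1.2** *[Price]. Take the smallest maximal risk that bagging can attain with a base learner from a given class, and divide it by $2s\log(p/s)/n$. The limit of this ratio is the price of the class.*

Write $1/a=\cosh\omega$ with $\omega>0$. Three prices occur:

$$
1<\kappa(a)=\frac{\sinh\omega}{\omega}\;<\;\kappa_+(a)=\frac{1+\cosh\omega}{2}\;<\;\frac1a=\cosh\omega. \tag{1.1}
$$

The largest is the price of using a single subsample, and no subpolynomial number of replicates lowers it. With enough replicates, the best sign-preserving rule pays $\kappa_+(a)$. Our main result is that the best possible value is $\kappa(a)$, under a weak bound on the risk of the base learner itself.

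Earlier work mostly evaluates bagging for given base learners. Friedman and Hall (2007) and Buja and Stuetzle (2006) study higher-order effects for smooth statistics, and relate the bootstrap to half-sampling. Hirano and Wright (2017) analyze bagged selection rules in the Gaussian limit. Bradic (2016) shows failures of support recovery for the subagged lasso. Koriyama et al. (2024) give exact risks of subagged convex M-estimators when $p$ is proportional to $n$. Soloff et al. (2024) prove that bagging stabilizes every bounded learner; our bounds show a cost that is similarly general. Andrews and Mikusheva (2022) prove that admissible estimators in weakly identified models must be continuous. They propose bagging to obtain continuity, without claiming that the result is admissible. We know of no earlier sharp bound over base learners in the sparse problem.

The one-dimensional problem below is Bickel's (1983) problem of doing well at a point, restricted to bagged rules. Its usual lower bound compares two parameter values [cf. Brown and Low, 1996]. To obtain $\kappa(a)$, we instead diagonalize the risk at zero by Mehler's formula. Polyanskiy and Wu (2021) use such a diagonalization for lower bounds in empirical Bayes estimation.

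Section 2 treats the Gaussian limit and section 3 treats resampling in large linear models. Section 4 evaluates the constants, section 5 concludes, and section 6 contains the proofs.

## 2 Bagging a selection rule: the Gaussian limit

We use the limit model of Bühlmann and Yu (2000, section 2.2), but allow a nonzero coefficient $\beta=bn^{-1/2}$. The standardized least squares estimate and its resampled version are

$$
Z\sim\mathcal N(b,1),\qquad Z^*=Z+\tau W,\qquad \tau^2=1/a-1,
$$

with $W\sim\mathcal N(0,1)$ independent of $Z$. Here $a$ is the subsampling fraction, and the bootstrap corresponds to $a=1/2$.

A *base rule* is a measurable function $g$ with $\mathbb E_0[g(Z^*)^2]<\infty$. Its bagged version is $g_B(z)=\mathbb E[g(z+\tau W)]$, which extends to an entire function. With $J$ replicates the risk is

$$
R_J(g,b)=(1-J^{-1})\,\mathbb E_b[(g_B(Z)-b)^2]+J^{-1}\,\mathbb E_b[(g(Z^*)-b)^2], \tag{2.1}
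$$

where the second term is absent for $J=\infty$. By Jensen's inequality, $R_\infty\le R_J\le R_1$. Also $R_1\le JR_J$ for finite $J$.

### 2.1 Inadmissibility

Bayes rules are smooth, so one might hope that bagging a suitable hard decision produces one. It never does.

**Theorem 2.1** *[Bagged rules are inadmissible]. Let $Z\sim\mathcal N_d(b,I)$, $W\sim\mathcal N_d(0,I)$, $d\ge1$ and $\tau>0$. Let $g:\mathbb R^d\to\mathbb R^d$ be measurable with at most polynomial growth. If $g_B(Z)$ is admissible for $b\in\mathbb R^d$ under squared error loss, then $g$ is affine almost everywhere.*

Proof: See section 6.

In particular, the bagged pretest estimator is inadmissible at every positive threshold. The theorem does not say how much is lost, and we turn to that next.

### 2.2 The exact price

Put $L=\log(p/s)$ and

$$
\rho(g)=e^{L}R_J(g,0)+\sup_bR_J(g,b). \tag{2.2}
$$

Apply the bagged rule to each of $p$ coordinates, at most $s$ of which have nonzero mean. The maximal total risk then lies between $(1-s/p)\,s\rho(g)$ and $s\rho(g)$. The price of a class of rules is therefore the limit of $\inf_g\rho(g)/(2L)$ as $L\to\infty$. Among all estimators, bagged or not, this limit is $1$ [Donoho et al., 1992].

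Throughout, $a$ is fixed and

$$
(\log J)/L\to\gamma\in[0,\infty].
$$

Thus $J$ is roughly $(p/s)^\gamma$, and $J=\infty$ is included in $\gamma=\infty$. We also fix a sequence $M$ with $M/L\to\infty$ and $\log M=o(L)$. We consider two classes of rules.

(A1) [sign-preserving] $zg(z)\ge0$ for all $z$.

(A2) [tame] $\sup_b\mathbb E_b[(g(Z^*)-b)^2]\le M$.

Hard and soft thresholding with thresholds of order $\sqrt L$ satisfy both conditions. Condition (A2) only excludes rules that are worse than least squares by a factor exceeding $M$, and $M$ may be any subpolynomial sequence above $L$ in order.

**Theorem 2.2** *[The price of bagging].*

*(i) The price of the class (A1) is $\max\{\kappa_+(a),(1-\gamma)/a\}$. It is attained by hard thresholding.*

*(ii) If $\gamma\ge1$, the price of the class (A2) is $\kappa(a)$. The lower bound holds for every $J$.*

Proof: See section 6.

For the bootstrap, part (i) gives the price $\max\{3/2,\,2-2\gamma\}$. With a fixed number of replicates the price is $2$. It takes about $(p/s)^{1/4}$ replicates to reach $3/2$, and further replicates do not help within (A1).

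**Remark 2.1.** The threshold must be retuned for bagging, from $\sqrt{2L}$ to $\sqrt{3L}$ in the case of the bootstrap. If $\sqrt{2L}$ is kept, inequality (6.5) below shows that bagging inflates the risk by a factor of at least $(p/s)^{1/3-o(1)}$.

The rule behind part (ii) is explicit. Let $\psi_k$ be the orthonormal Hermite functions on $\mathbb R$, and put

$$
S=\sinh\omega,\qquad e_k(y)=S^{-1/4}\psi_k(y/\sqrt S),\qquad H=10\sqrt{L/a}.
$$

For $g\in L^2(\mathbb R)$, we show in section 6 that the risk at zero is diagonal in this basis:

$$
\mathbb E_0[g_B(Z)^2]=(2\pi)^{-1/2}\sum_{k\ge0}e^{-\omega(k+1/2)}\langle g,e_k\rangle^2. \tag{2.3}
$$

To make this as small as $e^{-L}$, the rule must be almost orthogonal to the first $L/\omega$ basis functions. These functions live on $y^2\le2SL/\omega=2\kappa(a)L$. Signals in that range are therefore estimated as zero, which explains the price.

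Conversely, fix $\delta\in(0,1)$ and let $\Pi_N$ be the orthogonal projection onto the span of $e_0,\dots,e_{N-1}$. Define

$$
\begin{gathered}
N=\lceil(1+\delta)L/\omega\rceil,\qquad \lambda^2=2(1+\delta)SN,\qquad t(y)=y\,\mathbb 1_{[\lambda<|y|\le H]},\\
g(y)=y\,\mathbb 1_{[|y|>\lambda]}-\Pi_Nt(y).
\end{gathered} \tag{2.4}
$$

This rule pays at most $(1+\delta)^2\kappa(a)$. The ripple $\Pi_Nt$ is uniformly smaller than a negative power of $p/s$. Its role is to cancel the mass that bagging leaks from beyond the threshold towards the origin.

### 2.3 Arbitrary base rules

Without (A2) the constant can be lowered. Removing the price altogether, however, requires a superpolynomial amount of resampling.

**Theorem 2.3** *[No restriction on the base rule]. Consider the class of all base rules.*

*(i) If $\gamma=0$, the price is $1/a$.*

*(ii) If $\gamma<\infty$, then $\liminf\,\inf_g\rho(g)/(2L)>1$.*

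*(iii) If $\gamma=\infty$, the price is $1$.*

Proof: See section 6.

The rules in (iii) approximately undo the convolution, at the cost of large oscillations. Their existence shows that some condition like (A2) is needed in Theorem 2.2(ii).

## 3 Bagging in large linear models

Section 2 lets $n\to\infty$ first and treats coordinates separately. We now drop both restrictions. Consider

$$
Y_i=X_i^T\beta+\varepsilon_i,\qquad X_i\sim\mathcal N_p(0,I),\qquad \varepsilon_i\sim\mathcal N(0,1)\qquad(i=1,\dots,n), \tag{3.1}
$$

with all $X_i$ and $\varepsilon_i$ independent. The parameter set is $\Theta=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_2\le1\}$. We assume

$$
L=\log(p/s)\to\infty,\qquad sL/n\to0. \tag{3.2}
$$

Under (3.1) and (3.2), the minimax value of $\mathbb E\|\hat\beta-\beta\|_2^2$ over all $s$-sparse vectors is $(2+o(1))sL/n$ [Guo et al., 2024, Theorem 5]. The norm constraint in $\Theta$ does not change this, as the case $J=1$ of the next theorem shows. We impose it because a bootstrap sample can degenerate.

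A base learner is now any measurable map from resamples to $\mathbb R^p$. Denote its value on one resample by $\hat\beta^*$. The analogue of (A2) is the following.

(A3) [tame] $\sup_{\beta\in\Theta}\max_j\,n\,\mathbb E[(\hat\beta_j^*-\beta_j)^2]\le M$.

**Theorem 3.1** *[The price in sparse regression]. Assume (3.1) and (3.2). For subsampling let $m=[an]$, and for the bootstrap put $a=1-e^{-1}$. Let $\mathcal R$ be the maximal risk over $\Theta$ of the bagged estimator with $J$ replicates.*

*(i) If $\gamma\ge1$, the infimum of $\mathcal R$ over base learners satisfying (A3) is*

$$
(1+o(1))\,\frac{\sinh\omega}{\omega}\,\frac{2s\log(p/s)}{n},\qquad \cosh\omega=1/a.
$$

*The lower bound holds for every $J$.*

*(ii) If $\gamma=0$, the price of the class of all base learners is $1/a$.*

*(iii) If $\gamma<\infty$, there is $c=c(a,\gamma)>0$ such that, for large $n$, every base learner has $\mathcal R\ge(1+c)\,2sL/n$.*

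Proof: See section 6.

**Remark 3.1.** The bootstrap has $a=1/2$ in section 2 and $a=1-e^{-1}$ here. In section 2 the rule sees only the least squares estimate computed with multiplicities. A general learner can discard the duplicates, and the proof shows that doing so is asymptotically optimal in (i) and (ii).

**Remark 3.2.** The learners in our upper bounds use internal randomization. Averaging over this randomization and over permutations of the input gives deterministic symmetric learners. By Jensen's inequality their risk is no larger, and (A3) is preserved.

## 4 Numerical values

Table 4.1 evaluates (1.1). These are limits as $p/s\to\infty$, and we make no claim about the speed of convergence.

| $a$ | $\gamma=0$: $1/a$ | sign-preserving: $\kappa_+(a)$ | tame: $\kappa(a)$ | $\gamma$ needed for $\kappa_+(a)$ |
|---|---|---|---|---|
| $0.1$ | 10 | 5.5 | 3.324 | 0.45 |
| $0.2$ | 5 | 3 | 2.137 | 0.40 |
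| $0.5$ | 2 | 1.5 | 1.315 | 0.25 |
| $1-e^{-1}$ | 1.582 | 1.291 | 1.187 | 0.184 |
| $0.8$ | 1.25 | 1.125 | 1.082 | 0.10 |

Table 4.1: Prices of bagging. The last column is $(1-a)/2$.

A single subsample has excess price $1/a-1$. Averaging a sign-preserving rule recovers exactly half of this excess. The best tame rule recovers a share that tends to $2/3$ as $a\to1$. As $a\to0$ it gains a logarithmic factor, since $\kappa(a)\sim1/\{a\log(2/a)\}$.

## 5 Conclusions

Bagging can improve a given hard decision, but the smooth rules it can reach form a restricted family. In sparse estimation this restriction costs a constant factor in minimax risk. We have computed the factor for sign-preserving and tame rules in the Gaussian limit, and for tame learners in high-dimensional regression.

The cost comes from averaging. For a nondecreasing rule $g$, a conditional median of $g(Z^*)$ given $Z$ is $g(Z)$. So median aggregation [Bühlmann, 2003] with $J=\infty$ has no price in the model of section 2, and it does no smoothing either.

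Two constants remain undetermined. One is the price of tame learners for $0<\gamma<1$. The other is the price of unrestricted learners for $0<\gamma<\infty$, where our lower bound only shows that it exceeds one.

## 6 Proofs

The letters $c,C$ denote positive constants which may depend on fixed parameters such as $a,\gamma,\delta$, but not on $L$ or $n$. A quantity is *negligible* if it is $O(e^{-cL})$. We write $u_b$ for the density of $Z^*\sim\mathcal N(b,1/a)$.

*Proof of Theorem 2.1:*

Brown (1971, Theorem 3.1.1) shows that every admissible estimator of a normal mean vector is generalized Bayes. More precisely, it equals $\nabla K$ almost everywhere, where $K(z)=\log\int e^{z^Tb}Q(db)$ is finite for all $z$ and $Q$ is a nonnegative measure. By continuity, $g_B=\nabla K$ everywhere.

Fix $z_0,v\in\mathbb R^d$. The functions

$$
\Lambda(\zeta)=\int e^{(z_0+\zeta v)^Tb}Q(db),\qquad h(\zeta)=v^Tg_B(z_0+\zeta v)
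$$

are entire. They satisfy $\Lambda'=h\Lambda$ on $\mathbb R$, hence on $\mathbb C$. So $\Lambda=e^k$, where $k$ is entire, real on $\mathbb R$, and $k'=h$. Since $|\Lambda(x+iy)|\le\Lambda(x)$,

$$
\operatorname{Re}k(x+iy)\le k(x)\le C(1+|x|)^C.
$$

By the Borel–Carathéodory inequality, $k$ is a polynomial.

The next step is the classical observation of Marcinkiewicz (1939). Suppose $k$ has degree $l\ge3$ and leading coefficient $c_l$. Letting $\zeta\to\infty$ along rays in the first inequality gives $c_l\cos(l\vartheta)\le c_l\cos^l\vartheta$ for all $\vartheta$. This fails at $\vartheta=2\pi/l$ if $c_l>0$, and at $\vartheta=\pi/l$ if $c_l<0$.

Thus $K$ is quadratic on every line, and $g_B$ is affine. Bagging fixes affine functions, so the Gaussian convolution of $g-g_B$ vanishes. Taking Fourier transforms of tempered distributions gives $g=g_B$ almost everywhere. □

### 6.1 Three lemmas

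For $0<r<1$, Mehler's formula states that

$$
\sum_kr^k\psi_k(x)\psi_k(x')=\frac{1}{\sqrt{\pi(1-r^2)}}\exp\Big\{-\frac{(1+r^2)(x^2+x'^2)-4rxx'}{2(1-r^2)}\Big\}.
$$

When $b=0$, two replicates $(Z^*,Z^{**})$ are centered normal with variances $\cosh\omega$ and covariance $1$. Call this covariance matrix $\Sigma_a$, and put $q=e^{-\omega}$. Mehler's formula with $r=q$ gives their density as

$$
\begin{aligned}
\varphi_a(y,y')&=\frac1{2\pi S}\exp\Big\{-\frac{(y^2+y'^2)\cosh\omega-2yy'}{2S^2}\Big\}\\
&=(2\pi)^{-1/2}\sum_kq^{k+1/2}e_k(y)e_k(y').
\end{aligned} \tag{6.1}
$$

Since $\mathbb E_0[g_B(Z)^2]=\mathbb E_0[g(Z^*)g(Z^{**})]$, this proves (2.3).

**Lemma 6.1** *Fix $\delta\in(0,1)$ and $0<\omega'<\omega$. The following bounds hold for all $N\ge1$.*

*(i) If $y^2\ge2(1+\delta)SN$, then $\sum_{k<N}e_k(y)^2\le Ce^{-cN}$.*

*(ii) If $b^2\le2(1-\delta)SN$, then $\sum_{k\ge N}\langle u_b,e_k\rangle^2\le Ce^{-cN}$.*

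*(iii) There is a neighborhood $\mathcal U$ of $\Sigma_a$, not depending on $N$, with the following property. If $(V,V')\sim\mathcal N_2(\mu,\Sigma)$ with $\Sigma\in\mathcal U$, and $f\in L^2(\mathbb R)$ has $\Pi_Nf=0$, then*

$$
|\mathbb E[f(V)f(V')]|\le C\|f\|_2^2\exp(-\omega'N+C|\mu|^2).
$$

Proof: (i) Use Mehler's formula on the diagonal with $r=e^{-2\eta}$. The sum is at most $C_\eta\exp\{2\eta N-(y^2/S)\tanh\eta\}$. Choose $\eta>0$ so small that $(1+\delta)\tanh\eta>\eta$.

(ii) We use the transform of Bargmann (1961). By the generating function of the Hermite polynomials,

$$
\mathcal Bu(\zeta):=\sum_k\langle u,e_k\rangle\frac{\zeta^k}{\sqrt{k!}}=(\pi S)^{-1/4}\int u(y)\exp\Big(-\frac{y^2}{2S}+\sqrt{\frac2S}\,y\zeta-\frac{\zeta^2}2\Big)dy.
$$

Integration in polar coordinates gives, for $r>0$,

$$
\sum_kr^k\langle u,e_k\rangle^2=\frac1\pi\int_{\mathbb C}|\mathcal Bu(\sqrt r\,\zeta)|^2e^{-|\zeta|^2}d^2\zeta. \tag{6.2}
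$$

For $u=u_b$ both integrals are Gaussian. The first equals

$$
\mathcal Bu_b(\zeta)=C\exp\Big\{\frac{q^2\zeta^2}2+(1-q^2)\Big(\frac{b\zeta}{\sqrt{2S}}-\frac{b^2}{4S}\Big)\Big\}.
$$

For $r<q^{-2}$, the second gives

$$
\sum_kr^k\langle u_b,e_k\rangle^2=\frac{C}{\sqrt{1-q^4r^2}}\exp\Big\{\frac{b^2}{2S}\,\frac{(1-q^2)(r-1)}{1-q^2r}\Big\}.
$$

For $1<r<q^{-2}$, the tail sum in (ii) is therefore at most

$$
C_r\exp\Big\{N\Big[(1-\delta)\frac{(1-q^2)(r-1)}{1-q^2r}-\log r\Big]\Big\}.
$$

The bracket vanishes at $r=1$ and has derivative $-\delta$ there. Take $r$ slightly larger than $1$.

(iii) Let $u$ be the density of $(V,V')$, with coefficients $u_{jk}$ in the basis $e_j\otimes e_k$. Put $r=e^{\omega'}$. The two-variable version of (6.2) writes $\sum r^{j+k}u_{jk}^2$ as

$$
C(\Sigma)\int_{\mathbb C^2}\exp\{F_\Sigma(\zeta,\mu)\}\,d^4\zeta.
$$

Here $F_\Sigma$ is a real quadratic form in $(\operatorname{Re}\zeta,\operatorname{Im}\zeta,\mu)$. Both $C(\Sigma)$ and the coefficients of $F_\Sigma$ are continuous in $\Sigma$.

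For $\mu=0$ and $\Sigma=\Sigma_a$, formula (6.1) gives $\mathcal Bu(\zeta)=Ce^{q\zeta_1\zeta_2}$. Hence

$$
F_{\Sigma_a}(\zeta,0)=2qr\operatorname{Re}(\zeta_1\zeta_2)-|\zeta|^2\le-(1-qr)|\zeta|^2,
$$

and $qr<1$. For $\Sigma$ near $\Sigma_a$ it follows that $F_\Sigma(\zeta,\mu)\le-c|\zeta|^2+C|\mu|^2$. Thus $\sum r^{j+k}u_{jk}^2\le Ce^{C|\mu|^2}$. By the Cauchy–Schwarz inequality,

$$
\Big|\sum_{j,k\ge N}\langle f,e_j\rangle\langle f,e_k\rangle u_{jk}\Big|\le\|f\|_2^2\,r^{-N}\Big(\sum_{j,k}r^{j+k}u_{jk}^2\Big)^{1/2}.
$$

The left side is $|\mathbb E[f(V)f(V')]|$. □

The next lemma says that a bagged rule which is accurate at zero must miss signals of a certain size. Put $\ell=\sqrt{2L}$.

**Lemma 6.2** *Let $g=g_L$ be base rules with $\mathbb E_0[g_B(Z)^2]\le e^{-L+o(L)}$.*

*(i) Suppose $\sup_{|b|\le H}\mathbb E_b[g(Z^*)^2]\le e^{o(L)}$. Then $\mathbb E_b[g(Z^*)]\to0$ at $b=\sqrt{2\kappa'L}$, for every fixed $0<\kappa'<\kappa(a)$.*

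*(ii) Let $b=\sqrt{2\kappa'L}$ with $0<\kappa'<1/a$. Suppose $\mathbb E_0[g(Z^*)^2]\le e^{-L+o(L)}$ and $\mathbb E_b[g(Z^*)^2]\le e^{o(L)}$. Then $\mathbb E_b[g(Z^*)]\to0$.*

*(iii) Let $\gamma<\infty$ and suppose*

$$
\int_{-3\ell}^{3\ell}\mathbb E_b[g_B(Z)^2]\,db\le e^{o(L)},\qquad \int_{-3\ell}^{3\ell}\mathbb E_b[g(Z^*)^2]\,db\le e^{\gamma L+o(L)}.
$$

*Then $\int_{b_0}^{b_0+1}\mathbb E_b[g(Z^*)]\,db\to0$ for $b_0=(1+\eta)\ell$, where $\eta\in(0,1/4)$ depends only on $a$ and $\gamma$.*

Proof: (i) Write $g=g_1+g_2$ with $g_1=g\mathbb 1_{[-H,H]}$. Since $u_b\ge c$ on $[b-1,b+1]$, we have $\|g_1\|_2^2\le e^{o(L)}$.

For $|b|\le H/2$ and $y\ge H$ we have $u_b(y)\le e^{-aH^2/8}u_H(y)$, and symmetrically for $y\le-H$. Hence $\mathbb E_b[g_2(Z^*)^2]\le e^{-12L}$ for these $b$ and large $L$. So $g_2$ may be ignored in the conclusion, and $\mathbb E_0[(g_1)_B(Z)^2]\le e^{-L+o(L)}$.

Choose $\delta\in(0,1)$ with $\kappa'\le(1-\delta)^2\kappa(a)$, and let $N=\lceil(1-\delta)L/\omega\rceil$. By (2.3),

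$$
\|\Pi_Ng_1\|_2^2\le Ce^{\omega N}e^{-L+o(L)}=e^{-\delta L+o(L)}.
$$

Also $b^2\le2(1-\delta)SN$, so $\|u_b-\Pi_Nu_b\|_2$ is negligible by Lemma 6.1(ii). Therefore

$$
|\langle g_1,u_b\rangle|\le\|\Pi_Ng_1\|_2\|u_b\|_2+\|g_1\|_2\|u_b-\Pi_Nu_b\|_2\to0.
$$

(ii) On $y\le b+\delta\sqrt L$, the ratio $u_b/u_0$ is at most $\exp\{a\kappa'L+a\delta\sqrt{2\kappa'}\,L\}$. For small $\delta$, the contribution of this region to $\mathbb E_b[g(Z^*)^2]$ is thus negligible. The complementary region has negligible probability, so its contribution to $\mathbb E_b|g(Z^*)|$ is negligible by Cauchy–Schwarz.

(iii) Consider the entire function $h(z)=\int_0^1g_B(z+v)\,dv$. For real $x$ we have $h(x)^2\le\int_x^{x+1}g_B^2$. The two hypotheses on $g_B$ then give, uniformly for $0\le x\le2\ell$,

$$
h(x)^2\le e^{o(L)}\min\{1,e^{x^2/2-L}\}.
$$

Taking the modulus of the Gaussian kernel at a complex argument gives, for the same $x$,

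$$
|h(x+iy)|\le Ce^{y^2/(2\tau^2)}\int_x^{x+1}\mathbb E_b|g(Z^*)|\,db\le e^{y^2/(2\tau^2)+\gamma L/2+o(L)}.
$$

The function $U(w)=L^{-1}\log|h(\ell(1+w))|$ is subharmonic [if $h\equiv0$ there is nothing to prove]. With $A=\tau^{-2}+\gamma/2$, the two bounds show that

$$
U\le A+o(1)\ \text{ on }|w|\le1,\qquad U(w)\le\tfrac12\min(w,0)+o(1)\ \text{ on }[-1,1].
$$

On the upper half disc define the bounded harmonic function

$$
\Psi(w)=\frac1{2\pi}\operatorname{Im}(w\log w)+(A+1)\frac2\pi\arg\frac{1+w}{1-w}.
$$

Extend it by $\Psi(\bar w)=\Psi(w)$. It equals $\frac12\min(w,0)$ on $(-1,1)$ and exceeds $A$ on the two open semicircles. The maximum principle in each half disc gives $U\le\Psi+o(1)$ uniformly.

The mean of $\Psi$ on $|w|=r$ is $\pi^{-2}r\log r+O(r)$. Fix $r<1/2$ for which this is negative. By continuity there is $\eta\in(0,1/4)$ such that the mean on $|w-x|=r$ is at most $-c$ for every $x\in[0,2\eta]$. The sub-mean value inequality for $U$ now shows that $h$ is uniformly negligible on $[\ell,(1+2\eta)\ell]$.

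The integral in the assertion equals $\mathbb E_{b_0}[h(Z)]$. Under $b_0$, the variable $Z$ leaves that interval with negligible probability, and $\mathbb E_{b_0}[h(Z)^2]\le e^{o(L)}$. Cauchy–Schwarz completes the proof. □

**Lemma 6.3** *Let $g$ be the rule (2.4). Then $\sup|\Pi_Nt|$ is negligible. There are $\eta>0$ and a neighborhood $\mathcal U$ of $\Sigma_a$ such that, for large $L$,*

$$
|\mathbb E[g(V)g(V')]|\le e^{-L}
$$

*whenever $(V,V')\sim\mathcal N_2(\mu,\Sigma)$ with $\Sigma\in\mathcal U$ and $|\mu|\le\eta\sqrt L$. This remains true if the values of the hard threshold in (2.4) are clipped to $[-H',H']$, for any $H'\ge H$.*

Proof: By Lemma 6.1(i), $|\langle t,e_k\rangle|\le CH^2e^{-cN}$ for $k<N$. The Hermite functions are uniformly bounded, so $\sup|\Pi_Nt|\le CNH^2e^{-cN}$, which is negligible.

Write $g=f+g_2$ with $f=t-\Pi_Nt$. With or without clipping, $|g_2(y)|\le|y|\mathbb 1_{[|y|>H]}$. Moreover $\Pi_Nf=0$, $\|f\|_2^2\le2H^3$ and $\sup|f|\le H+1$.

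Apply Lemma 6.1(iii) with $\omega'=\omega(1+\delta/2)/(1+\delta)$. Choose $\eta\le1$ with $C\eta^2\le\delta/4$. Then

$$
|\mathbb E[f(V)f(V')]|\le CH^3e^{-(1+\delta/4)L}.
$$

Shrink $\mathcal U$ so that both variances are at most $2/a$. Since $|\mu|\le H/10$, Gaussian tail bounds give $\mathbb E[g_2(V)^2]\le e^{-18L}$, and the same for $V'$. The three terms involving $g_2$ therefore contribute $O(He^{-9L})$. □

### 6.2 Proofs for the Gaussian limit

In proving a lower bound we may pass to a subsequence with $\rho(g)\le CL$. By (2.1), we then have

$$
\mathbb E_0[g_B(Z)^2]\le CLe^{-L},\qquad \sup_b\mathbb E_b[(g_B(Z)-b)^2]\le CL. \tag{6.3}
$$

The same bounds hold for $g(Z^*)$ with an extra factor $J$. We also use the bias bound

$$
\rho(g)\ge(b-\mathbb E_b[g(Z^*)])^2. \tag{6.4}
$$

*Proof of Theorem 2.2(i):*

Write $\kappa_+=\kappa_+(a)$ and $\kappa_*=\max\{\kappa_+,(1-\gamma)/a\}$.

For the upper bound take $g(y)=y\mathbb 1_{[|y|>\lambda]}$ with $\lambda^2=2\kappa'L$ and $\kappa'>\kappa_*$. Since $|g(y)-y|\le\lambda$, we have $\sup_bR_J(g,b)\le(\lambda+a^{-1/2})^2$.

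The average $\bar Z=(Z^*+Z^{**})/2$ has variance $\kappa_+$, and $g(Z^*)g(Z^{**})\le\bar Z^2\mathbb 1_{[|\bar Z|>\lambda]}$. Hence

$$
R_J(g,0)\le C\lambda\{e^{-\lambda^2/(2\kappa_+)}+J^{-1}e^{-a\lambda^2/2}\}=o(e^{-L}).
$$

Let $\kappa'\downarrow\kappa_*$.

For the lower bound, note that $\rho$ is convex and is unchanged when $g(y)$ is replaced by $-g(-y)$. We may therefore take $g$ odd and nonnegative on $(0,\infty)$. Then

$$
\mathbb E_b[g(Z^*)]=\int_0^\infty g(y)u_b(y)(1-e^{-2aby})\,dy.
$$

For integers $x\ge0$ put $A_x=\int_x^{x+1}g(y)\min(y,1)\,dy$. Taking $b=x+1$ in the last display and using (6.3) gives $A_x\le C(x+\sqrt L)$.

By oddness and (6.1),

$$
\begin{aligned}
\mathbb E_0[g_B(Z)^2]&=2\int_0^\infty\!\!\int_0^\infty g(y)g(y')\varphi_a(y,y')(1-e^{-2yy'/S^2})\,dy\,dy'\\
&\ge cA_x^2e^{-(x+1)^2/(2\kappa_+)}.
\end{aligned} \tag{6.5}
$$

The inequality follows by restricting the nonnegative integrand to $[x,x+1]^2$. Similarly, $\mathbb E_0[g(Z^*)^2]\ge cA_x^2e^{-a(x+1)^2/2}$. With (6.3), these bounds give

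$$
A_x^2\le CLe^{-L}\min\{e^{(x+1)^2/(2\kappa_+)},\,Je^{a(x+1)^2/2}\}.
$$

Fix $0<\kappa'<\kappa''<\kappa_*$. Then $A_x$ is uniformly negligible for $(x+1)^2\le2\kappa''L$. At $b=\sqrt{2\kappa'L}$,

$$
0\le\mathbb E_b[g(Z^*)]\le Cb\sum_{x\ge0}A_x\max_{[x,x+1]}u_b\to0.
$$

Here the remaining values of $x$ are handled by $A_x\le C(x+\sqrt L)$ and the Gaussian tail of $u_b$. Apply (6.4) and let $\kappa'\uparrow\kappa_*$. □

*Proof of Theorem 2.2(ii):*

Conditions (A2) and (6.3) give the hypotheses of Lemma 6.2(i). The lower bound follows from (6.4).

For the upper bound take the rule (2.4). By Lemma 6.3, $|g(y)-y|\le\lambda+1$, so

$$
\sup_bR_1(g,b)\le(\lambda+C)^2=(1+o(1))(1+\delta)^2\,2\kappa(a)L.
$$

In particular (A2) holds. Lemma 6.3 also gives $\mathbb E_0[g_B(Z)^2]\le e^{-L}$. Finally, $\mathbb E_0[g(Z^*)^2]$ is negligible and $e^L/J\le e^{o(L)}$. Thus $e^LR_J(g,0)=O(1)$. Let $\delta\downarrow0$. □

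*Proof of Theorem 2.3:*

The upper bound in (i) follows from Theorem 2.2(i). The lower bounds in (i) and (ii) follow from (6.3), (6.4) and Lemma 6.2(ii) and (iii), respectively. In the second case we obtain $\liminf\rho(g)/(2L)\ge(1+\eta)^2$.

In (iii) only the upper bound is needed. Fix $\sigma\in(0,1)$ and let $\lambda^2=2(1+\sigma^2)L$. Let $h_0$ be the convolution of the hard threshold at $\lambda$ with $\mathcal N(0,\sigma^2)$. The upper bound in the proof of Theorem 2.2(i), for the fraction $1/(1+\sigma^2)$, shows that $h_0(Z)$ has risk $o(e^{-L})$ at zero and maximal risk at most $(\lambda+2)^2$.

Let $F(\xi)=\int_{-\lambda}^\lambda ye^{-i\xi y}dy$, so that $|F|\le\lambda^2$. Define the real-valued rule

$$
g(y)=y-\frac1{2\pi}\int_{|\xi|\le2\sqrt L/\sigma}F(\xi)\,e^{(\tau^2-\sigma^2)\xi^2/2+i\xi y}\,d\xi.
$$

Bagging multiplies the integrand by $e^{-\tau^2\xi^2/2}$. Hence $\sup|g_B-h_0|\le C\lambda^2e^{-2L}$. Also $\sup|g(y)-y|\le e^{CL}$. Since $\gamma=\infty$, the second term in (2.1) is $o(e^{-L})$ uniformly in $b$. So $\rho(g)\le(1+o(1))\lambda^2$. Let $\sigma\downarrow0$. □

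### 6.3 Proof of Theorem 3.1

Call an event *very likely* if its complement has probability $O(e^{-cn})$, uniformly in $\beta\in\Theta$ and in the coordinate considered. Since $L=o(n)$, such probabilities are $o(e^{-KL})$ for every $K$, even after multiplication by a power of $n$.

Let $I$ be the set of distinct indices in a resample, and $I'$ the set for an independent resample. For any fixed tolerance, it is very likely that $|I|/n$ and $|I\cap I'|/n$ are within that tolerance of $a$ and $a^2$. This follows from the bounded differences inequality for the bootstrap, and from the hypergeometric tail bound for subsampling.

**Lower bounds.** We may assume $\mathcal R\le CsL/n$. Fix $a'\in(a,1)$ and $\delta\in(0,1)$, and put $n'=(1+\delta)n$. We reduce the problem to the model of section 2 with fraction $a'$.

*Step 1: isolating one coordinate.* Let $\nu$ be a probability measure on $[-C\sqrt L,C\sqrt L]$. Choose a set $\Gamma$ of $s-1$ coordinates uniformly at random, and a coordinate $j$ uniformly outside $\Gamma$. For $k\in\Gamma$, let the values $\sqrt{n'}\beta_k$ be i.i.d. from $\nu$. Set $\sqrt{n'}\beta_j=b$, and set all other coordinates to zero. For $b=O(\sqrt L)$ and large $n$, we have $\beta\in\Theta$. Write $\mathbb E_b$ for expectation in this experiment.

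Put $\xi=\sqrt{n'}\hat\beta_j^*$, and let $\bar\xi$ be its resampling expectation. If $b=0$, then $j$ is uniform among $p-s+1$ null coordinates. If $b$ is drawn from $\nu$, then $j$ is exchangeable with the members of $\Gamma$. Therefore

$$
\mathbb E_0[\bar\xi^2]\le\frac{n'\mathcal R}{p-s+1}\le CLe^{-L},\qquad \int\mathbb E_b[(\bar\xi-b)^2]\,\nu(db)\le\frac{n'\mathcal R}{s}. \tag{6.6}
$$

As in (2.1), the same bounds hold for $\xi$ with an extra factor $J$.

*Step 2: constructing a base rule.* Let $\mathcal F$ be generated by $\Gamma$, $j$, $\beta_\Gamma$, the design and the resampled indices. Given $\mathcal F$, the data are equivalent to the independent variables

$$
U_i=Y_i-\sum_{k\in\Gamma}X_{ik}\beta_k\sim\mathcal N(X_{ij}\beta_j,1).
$$

Put $Q=\sum_{i\le n}X_{ij}^2$ and $Q_I=\sum_{i\in I}X_{ij}^2$. By chi-square tail bounds, the event $G=\{Q\le n',\ Q_I\le a'n'\}$ is very likely.

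If $Q\le n'$, define $Z$ by $\sqrt{n'}Z=\sum_iX_{ij}U_i+U_0$, where $U_0\sim\mathcal N((n'-Q)\beta_j,\,n'-Q)$ is conditionally independent of the data. Otherwise let $Z$ be an independent $\mathcal N(b,1)$ variable. Then $Z\sim\mathcal N(b,1)$ is independent of $\mathcal F$. Its definition does not involve the resample, so $\mathbb E_b[\xi|Z]=\mathbb E_b[\bar\xi|Z]$.

Now condition on $\mathcal F$ and suppose that $G$ holds. The variable $\sqrt{n'}Z-\sum_{i\in I}X_{ij}U_i$ is independent of $(U_i)_{i\in I}$. Its law is $\mathcal N(v\beta_j,v)$ with $v=n'-Q_I$. On an enlarged probability space, split it into two independent parts of the same form, with $v=a'n'-Q_I$ and $v=(1-a')n'$. Define $Z^*$ by

$$
a'\sqrt{n'}\,Z^*=\sum_{i\in I}X_{ij}U_i+\text{the first part}.
$$

Then $(Z,Z^*)$ has the law of section 2 with fraction $a'$.

The statistic $Z^*$ is sufficient for $b$ in the experiment consisting of $(U_i)_{i\in I}$ and the first part. The second part is independent of that experiment. The learner sees only the observations in $I$. Hence $\mathbb E_b[\xi|\mathcal F,Z,Z^*]=g_{\mathcal F}(Z^*)$ on $G$, for a function $g_{\mathcal F}$ that does not depend on $b$.

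Put $g(y)=\mathbb E[g_{\mathcal F}(y)\mathbb 1_G]$. Then $g_B(Z)=\mathbb E_b[\xi\mathbb 1_G|Z]$. By the Jensen and Cauchy–Schwarz inequalities,

$$
\mathbb E_b[g(Z^*)^2]\le\mathbb E_b[\xi^2],\qquad \mathbb E_b\big[(g_B(Z)-\mathbb E_b[\bar\xi|Z])^2\big]\le Ce^{-cn}\,\mathbb E_b[\xi^2]. \tag{6.7}
$$

In all three parts of the theorem, $\mathbb E_0[\xi^2]\le e^{O(L)}$. So (6.6) and (6.7) give $\mathbb E_0[g_B(Z)^2]\le e^{-L+o(L)}$, which is the standing hypothesis of Lemma 6.2.

*Step 3: applying Lemma 6.2 with fraction $a'$.* For (i), condition (A3) gives $\mathbb E_b[\xi^2]\le2b^2+4M$. Let $\nu$ be the point mass at $b=\sqrt{2\kappa'L}$, with $\kappa'<\kappa(a')$. Lemma 6.2(i) and (6.7) give $\mathbb E_b[\bar\xi]\to0$. By (6.6),

$$
n'\mathcal R/s\ge(1-o(1))\,2\kappa'L.
$$

Let $\delta\downarrow0$, $\kappa'\uparrow\kappa(a')$ and $a'\downarrow a$.

For (ii), take the same $\nu$ with $\kappa'<1/a'$. The versions of (6.6) for $\xi$, together with (6.7), verify the hypotheses of Lemma 6.2(ii). The conclusion follows in the same way.

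For (iii), keep $a'$ fixed and take $\eta$ and $b_0$ from Lemma 6.2(iii). Let

$$
\nu=(1-\delta)\,\mathrm{Uniform}[b_0,b_0+1]+\delta\,\mathrm{Uniform}[-3\ell,3\ell].
$$

The second component, with (6.6) and (6.7), verifies the hypotheses of that lemma. Hence $\int_{b_0}^{b_0+1}\mathbb E_b[\bar\xi]\,db\to0$. Jensen's inequality for the first component gives $n'\mathcal R/s\ge(1-\delta)(b_0-o(1))^2$. Since $\eta$ does not depend on $\delta$, we obtain $\liminf n\mathcal R/(2sL)\ge(1+\eta)^2$.

**Upper bounds.** For (ii), apply an asymptotically minimax estimator of Guo et al. (2024) to $[(a-\delta)n]$ distinct observations of the resample. Output zero if there are fewer. The risk of one replicate is at most $(2+o(1))sL/\{(a-\delta)n\}$, and averaging does not increase it. Let $\delta\downarrow0$.

For (i), fix $\delta$ and let $g$ be the rule (2.4), with the hard threshold clipped to $[-\sqrt n,\sqrt n]$. Take $\mathcal U$ and $\eta$ from Lemma 6.3. Then fix a small $\alpha>0$.

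We use a pilot estimate followed by a coordinatewise step, as in Ndaoud and Tsybakov (2020). The learner discards duplicates and splits $I$ at random into a set $P$ of size $n_0=\lceil\alpha n\rceil$ and the remainder $D$. It outputs zero if $|I|\le n_0$. Otherwise it computes an $s$-sparse least squares fit $\tilde\beta$ on $P$, and sets

$$
T_j=\sqrt n\,\frac{\sum_{i\in D}X_{ij}\big(Y_i-\sum_{k\ne j}X_{ik}\tilde\beta_k\big)}{\sum_{i\in D}X_{ij}^2},\qquad \hat\beta_j^*=n^{-1/2}g(T_j).
$$

*Step 1: the pilot.* There are at most $(ep/(2s))^{2s}=e^{o(n)}$ sets of $2s$ columns. By Gaussian tail bounds and a union bound, it is very likely that every such set has the following two properties on $P$:

- its smallest singular value is at least $\sqrt{n_0}/2$;
- the projection of the noise on its span has norm at most $\alpha\sqrt{n_0}/4$.

The least squares inequality $\|X_P(\tilde\beta-\beta)\|_2^2\le2\varepsilon_P^TX_P(\tilde\beta-\beta)$ then gives $\|\tilde\beta-\beta\|_2\le\alpha$.

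*Step 2: one replicate.* Put $\tilde\varepsilon_i=\varepsilon_i+\sum_{k\ne j}X_{ik}(\beta_k-\tilde\beta_k)$, and write $Q_A=\sum_{i\in A}X_{ij}^2$ for an index set $A$. Then

$$
T_j-\sqrt n\beta_j=\sqrt n\,Q_D^{-1}\sum_{i\in D}X_{ij}\tilde\varepsilon_i.
$$

Condition on the index sets, on column $j$ and on the data in $P$. The $\tilde\varepsilon_i$, $i\in D$, are then i.i.d. centered normal, with variance at most $1+\|\tilde\beta-\beta\|_2^2$. On a very likely event, $T_j$ is therefore conditionally normal with mean $\sqrt n\beta_j$ and variance at most $2/a$.

For $|b|\le\sqrt n$ we have $|g(y)-b|\le\min\{|y-b|+\lambda,\,2\sqrt n\}+1$. It follows that

$$
n\,\mathbb E[(\hat\beta_j^*-\beta_j)^2]\le(\lambda+C)^2. \tag{6.8}
$$

In particular (A3) holds. If $\beta_j=0$, the same argument shows that $\mathbb E[g(T_j)^4]\le C$ and that $\mathbb E[g(T_j)^2]$ is negligible.

*Step 3: two replicates at a null coordinate.* Let $\beta_j=0$, and mark a second replicate by primes. Condition on all index sets, on column $j$ and on the data in $P\cup P'$. Then $(T_j,T_j')\sim\mathcal N_2(\mu,\Sigma)$. Let $\Delta,\Delta'$ be the two pilot errors with coordinate $j$ deleted. We have

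$$
\Sigma_{11}=\frac{n(1+\|\Delta\|_2^2)Q_{D\setminus P'}}{Q_D^2},\qquad
\Sigma_{12}=\frac{n(1+\Delta^T\Delta')Q_{D\cap D'}}{Q_DQ_{D'}},\qquad
\mu_1=\frac{\sqrt n}{Q_D}\sum_{i\in D\cap P'}X_{ij}\tilde\varepsilon_i,
$$

and symmetric formulas for $\Sigma_{22}$ and $\mu_2$.

It is very likely that $Q_D/n$ and $Q_{D\setminus P'}/n$ equal $a+O(\alpha)$, that $Q_{D\cap D'}/n=a^2+O(\alpha)$, and that $Q_{P'}\le2\alpha n$. The same holds with the two replicates interchanged. So $\Sigma\in\mathcal U$ is very likely if $\alpha$ is small.

Next condition only on the index sets, on column $j$ and on the data in $P$. Then $\mu_1$ is centered normal. On a very likely event its variance is at most $C\alpha$, with $C$ depending only on $a$. The same holds for $\mu_2$, with $P'$ in place of $P$. For small enough $\alpha$ and large $n$, we conclude that

$$
\mathbb P[\Sigma\notin\mathcal U\ \text{ or }\ |\mu|>\eta\sqrt L]\le e^{-4L}.
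$$

Outside this event we apply Lemma 6.3. On it we use Hölder's inequality and the fourth moment bound from Step 2. This gives

$$
\mathbb E[g(T_j)g(T_j')]\le e^{-L}+Ce^{-2L}.
$$

The bagged risk at a null coordinate, multiplied by $n$, equals

$$
(1-J^{-1})\,\mathbb E[g(T_j)g(T_j')]+J^{-1}\,\mathbb E[g(T_j)^2].
$$

Since $\gamma\ge1$, this is at most $2e^{-L}$ for large $n$. Using (6.8) for the nonzero coordinates, we obtain

$$
n\mathcal R\le s(\lambda+C)^2+2pe^{-L}=(1+o(1))(1+\delta)^2\kappa(a)\,2sL.
$$

Letting $\delta\downarrow0$ completes the proof. □
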